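# Local Steps Make Local GD Unanimous for Non-Separable Distributed Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Local Gradient Descent for logistic regression when each of $M$ clients holds $n$ points that are separable with margin $\gamma$, but their union need not be separable. Call a method *unanimous* if it correctly classifies every example that all clients share. No method that sees only the pooled data is unanimous. We show that Local GD with $K$ local steps and stepsize $\eta\le4$ becomes unanimous at
$$\eta K=\Theta\left(\frac{n\log n}{\gamma^2}\,\min\left\{\sqrt M,\ \frac{\log n}{\log\log n}\right\}\right),$$
with matching upper and lower bounds. For larger $K$, it tolerates a $\Theta(\gamma^2)$ fraction of dissenting clients. After rescaling, its root-mean-square distance to the clients' solution sets is asymptotically at most twice the optimum, and the factor $2$ is exact.

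## 1 Introduction

Local GD, the full-gradient form of FedAvg (McMahan et al., 2017), alternates $K$ gradient steps on each client with an averaging step. For general smooth convex objectives, local steps do not improve its worst-case communication complexity (Woodworth et al., 2020; Koloskova et al., 2020; Patel et al., 2024). Crawshaw et al. (2025a,b) showed that logistic regression is more favorable: a large value of $\eta K$ speeds up convergence when a single classifier separates the data of all clients.

That assumption excludes any conflict between clients. Yet a small local dataset is often separable when the union of many such datasets is not. Some examples must then be misclassified, and the algorithm decides which. The standard view treats the minimizer of the pooled loss as the correct decision and any departure from it as client drift. But the pooled minimizer can misclassify an example that appears, with the same label, on every client. This leads to our question:

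> ***When clients cannot all be satisfied, does Local GD preserve what they agree on?***

One round of sufficiently long local training does, because each client fits the shared example and averaging preserves a half-space. The difficulty lies in later rounds. Conflicts can push the global model far from a client's solutions, and that client may then be unable to return within $K$ steps.

**Contributions.** We determine, up to universal constants, how many local steps make Local GD unanimous (Theorems 1 and 2). The answer depends only on $\eta$, $n$, $M$ and the local margin, and requires no similarity between clients. We also determine the order of the fraction of dissenting clients that can be tolerated (Theorem 3).

We then ask how good a compromise Local GD reaches overall. If local training were a projection onto the client's solution set, Local GD would minimize the root-mean-square distance to these sets. We show that the actual algorithm is asymptotically within a factor $2$ of this minimum, and that no smaller factor holds (Theorems 4 and 5). Table 1 summarizes the results.

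| Method | Unanimous | Dissent tolerated | Distance ratio |
|---|---|---|---|
| Any pooled method (Proposition 1) | no | none | $\ge\sqrt{M-1}/2$ |
| Local GD, $\eta K\le10^{-5}T_*$ (Theorem 2) | no | none | – |
| Local GD, $\eta K\ge100\,T_*$ (Corollary 1) | yes | – | – |
| Local GD, $K\to\infty$ (Theorems 3–5) | yes | $\Theta(\gamma^2)$ | exactly $2$ |

*Table 1: Worst-case behavior on locally separable data. The threshold $T_*$ is defined in (1).*

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats unanimity, Section 5 treats the distance to the solution sets, and Section 6 concludes. Complete proofs are in the appendices.

**Notation.** Norms are Euclidean, logarithms are natural, and $e_i$ is a standard basis vector. We write $\ell(a)=\log(1+e^{-a})$ and $g(a)=|\ell'(a)|=1/(1+e^a)$.

## 2 Related Work

**Gradient Methods for Logistic Regression.** GD on separable data converges in direction to the maximum-margin classifier (Soudry et al., 2018). Ji and Telgarsky (2018) treat general data. We use their comparator along a separating direction and their decomposition into separable and non-separable parts. Wu et al. (2024) prove acceleration from large stepsizes, and Xiao and Jia (2026) describe trajectories from large initializations. The analyses of Local GD by Crawshaw et al. (2025a,b) assume joint separability.

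**Fixed Points of Local Methods.** The fixed points of Local GD generally differ from the pooled minimizers (Pathak and Wainwright, 2020; Malinovsky et al., 2020; Charles and Konečný, 2021). Averaging exact projections minimizes the mean squared distance to a family of convex sets, even if they do not intersect (Combettes, 1994). Nichol et al. (2018) use this picture as an informal explanation of Reptile. For jointly separable classification, Evron et al. (2023) and Zhu et al. (2024) obtain exact projections from weakly regularized local problems. Our results quantify the accuracy of the projection picture for unregularized local steps. Comparing each task with its own reference point, as in our Lemma 2, is an idea from online meta-learning (Khodak et al., 2019).

**Unanimity in Learning.** In social choice, unanimity is called Pareto optimality. Ge et al. (2024) show that learning linear rewards from pairwise comparisons violates it for a broad class of convex losses, including the logistic loss. They restore it with a purpose-built voting rule. We show that unmodified Local GD achieves it with the logistic loss.

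## 3 Preliminaries

### 3.1 Problem Setup

Client $m\in\{1,\dots,M\}$ holds a multiset $D_m=\{x_{m1},\dots,x_{mn}\}\subset\mathbb R^d$ with $\|x_{mi}\|\le1$. Labels are absorbed into the points, so $w$ classifies $x$ correctly when $\langle w,x\rangle>0$. Define
$$F_m(w)=\frac1n\sum_{i=1}^n\ell(\langle w,x_{mi}\rangle),\qquad \mu_m(w)=\min_i\langle w,x_{mi}\rangle .$$
Each $F_m$ is convex, $1$-Lipschitz and $\frac14$-smooth. We assume **local margin** $\gamma>0$: for each $m$ there is a unit vector $u_m$ with $\mu_m(u_m)\ge\gamma$. The vectors $u_m$ may be unrelated.

Local GD starts at $\bar w_0=0$ and iterates
$$w^m_{r,0}=\bar w_r,\qquad w^m_{r,k+1}=w^m_{r,k}-\eta\nabla F_m(w^m_{r,k}),\qquad \bar w_{r+1}=\frac1M\sum_m y^m_r,$$
where $y^m_r=w^m_{r,K}$. The averaged iterate is $\hat w_R=\frac1R\sum_{r=1}^R\bar w_r$. Unless stated otherwise, $0<\eta\le4$. We write
$$T=\eta K,\qquad \tau=\gamma^2T,\qquad L=\log\tau,\qquad B=\sqrt{L^2+2}.$$

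The *agreement set* is $U=\bigcap_m\operatorname{conv}(D_m)$. It contains every example held by all clients. Local GD is **unanimous** on an instance if $\liminf_{r\to\infty}\langle\bar w_r,x\rangle>0$ for every $x\in U$.

The *solution set* of client $m$ is $C_m=\{v:\mu_m(v)\ge1\}$. We measure a compromise $v$ by
$$\Delta(v)=\Big(\frac1M\sum_m\operatorname{dist}(v,C_m)^2\Big)^{1/2}.$$
Minimizing $\Delta^2$ is a convex quadratic program that is bounded below, so a minimizer $v_*$ exists. Let $\Delta_*=\Delta(v_*)$. Then $\Delta_*=0$ exactly when the clients are jointly separable.

### 3.2 Baseline Guarantees

A *pooled method* returns a vector that depends on the data only through the multiset union of the $D_m$. Examples are exact minimization of $\frac1M\sum_mF_m$, Newton's method on this loss, and Local GD with $K=1$ and any stepsize.

**Proposition 1.** *Fix a pooled method and denote its output by $w$.*

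*(a) On some instance with $M=2$, $n=3$ and $\gamma=\frac12$, it fails to classify correctly an example held by both clients.*

*(b) For every $M\ge2$, there is an instance with $\Delta_*>0$ on which $\Delta(tw)\ge\frac12\sqrt{M-1}\,\Delta_*$ for all $t\ge0$.*

The proof is in Appendix C. In particular, the guarantees below cannot be obtained by showing that Local GD is close to the pooled minimizer.

## 4 Unanimity of Local GD

### 4.1 Statement of Results

**Theorem 1.** *Let $\tau\ge1$ and $x\in U$. For every $R\ge1$,*
$$\langle\hat w_R,x\rangle\ \ge\ \log\frac{\tau}{nB}-\frac{nB^2}{2\tau}.$$
*The same bound holds for $\liminf_r\langle\bar w_r,x\rangle$. If $\tau>nB\sqrt M$, then also*
$$\liminf_{r\to\infty}\langle\bar w_r,x\rangle\ \ge\ \log\Big(\frac{\tau}{nB\sqrt M}-1\Big).$$

For $n\ge256$, define
$$N=\min\Big\{\sqrt M,\ \frac{\log n}{\log\log n}\Big\},\qquad T_*=\frac{N\,n\log n}{\gamma^2}.\tag{1}$$

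**Corollary 1.** *If $n\ge256$ and $\eta K\ge100\,T_*$, then $\liminf_r\langle\bar w_r,x\rangle\ge3$ for every $x\in U$. In particular, Local GD is unanimous.*

Every factor in (1) is necessary, including the iterated logarithm.

**Theorem 2.** *Let $n\ge256$, $M\ge2$ and $\gamma\le\frac14$. There is an instance in $\mathbb R^4$ with local margin $\gamma$, and an example $x$ held by every client, with the following property. Whenever $\eta K\le10^{-5}\,T_*$, the iterates $\bar w_r$ converge to a point $w$ with $\langle w,x\rangle<0$.*

Our lower bounds can also be realized with unit vectors, at the cost of doubling $n$. Replace each point $v$ by the pair $v\pm\sqrt{1-\|v\|^2}\,e$, where $e$ is a new coordinate direction. By symmetry, the trajectory is unchanged.

The first iterate $\bar w_1$ already classifies all of $U$ correctly when $\tau>2nB$ (Appendix A.2), which holds at $\eta K=O(n\log n/\gamma^2)$. So for large $M$ and $n$, there is a range of $K$ in which the first round respects the clients' agreement and further communication destroys it. Stopping after one round is not a general remedy, since $\bar w_1$ can misclassify points even on jointly separable data. The early loss spike in Crawshaw et al. (2025a) is an example.

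With more local steps, agreement among most clients is enough.

**Theorem 3.** *(a) There is a universal constant $C$ such that the following holds if $\eta K\ge Cn^3/\gamma^2$. Suppose $x\in\operatorname{conv}(D_m)$ for all but a fraction $\varepsilon\le\gamma^2/17$ of the clients. Then $\langle\hat w_R,x\rangle>0$ for every $R\ge1$, and $\liminf_r\langle\bar w_r,x\rangle>0$.*

*(b) Suppose $64\gamma^2<\varepsilon<1$ and $(1-\varepsilon)M$ is an even integer. There is an instance with $n=2$ and local margin $\gamma$, and an example $x$ held by $(1-\varepsilon)M$ clients, such that $\lim_r\langle\bar w_r,x\rangle<0$ for all sufficiently large $\eta K$.*

### 4.2 Proof Sketch

We begin with a known type of potential inequality for GD (see Taylor and Bach, 2019), stated for an arbitrary comparator.

**Lemma 1.** *Let $f$ be convex and $(1/\eta)$-smooth, and let $y$ result from $K$ GD steps starting at $w$. For every $c$,*
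$$\|y-c\|^2+2T\big(f(y)-f(c)\big)+T^2\|\nabla f(y)\|^2\le\|w-c\|^2.$$

There may be no comparator with small loss on all clients, so we give each client its own. The price of each averaging step is then the variance of the comparators.

**Lemma 2.** *Let $c_1,\dots,c_M$ have mean $\bar c$ and variance $V=\frac1M\sum_m\|c_m-\bar c\|^2$. For every $r$,*
$$\frac1M\sum_m\Big[\|y^m_r-\bar w_{r+1}-(c_m-\bar c)\|^2+2TF_m(y^m_r)+T^2\|\nabla F_m(y^m_r)\|^2\Big]\le V+\frac{2T}M\sum_mF_m(c_m)+Z_r,$$
*where $Z_r=\|\bar w_r-\bar c\|^2-\|\bar w_{r+1}-\bar c\|^2$.*

The terms $Z_r$ telescope. They also tend to zero, by the next lemma.

**Lemma 3.** *Fix the instance, $\eta$ and $K$. As $r\to\infty$, we have $\|\bar w_r\|=O(\log r)$ and $\|\bar w_{r+1}-\bar w_r\|=O(\log r/\sqrt r)$. If some combination of all data points with strictly positive coefficients vanishes, then $\bar w_r$ converges to a fixed point of the round map.*

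To pass from losses to margins, we use the identity
$$a=-\log g(a)-\ell(a).\tag{2}$$
The gradient term in Lemma 2 controls the first summand, and the loss term controls the second. The loss term alone would give the threshold $n\log^2n/\gamma^2$. Using both gains the factor $\log\log n$.

The lower bound shows where these factors come from. Take $\gamma$ constant. A shared example has weight $1/n$, so near the threshold a cooperative client raises its margin by only about $\log\log n$ per round. Meanwhile, the other data of the cooperative clients hold the model at distance about $(\log n)/\delta$ from the solutions of a $\delta^2$ fraction of the clients.

These remaining clients need time $n(\log n)/\delta$ to recover. If stopped earlier, each lowers the shared margin by about $(\log n)/\delta$, which contributes $\delta\log n$ to the average. They prevail when $\delta\log n\gtrsim\log\log n$. Since also $\delta^2\ge1/M$, the best choice is $\delta\asymp1/N$. Appendix A.3 proves this by balancing the forces at the fixed point.

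## 5 The Compromise Reached by Local GD

### 5.1 Statement of Results

**Theorem 4.** *Suppose $\Lambda:=\log\big(\tau/(nMB^2)\big)>0$. For every $R\ge1$,*
$$\Delta\Big(\frac{\hat w_R}{\Lambda}\Big)\le\frac L\Lambda\Big(2\Delta_*+\frac{\|v_*\|}{\sqrt R}\Big)+\frac{\sqrt2}{\gamma\Lambda}.$$
*The same bound, without the term containing $R$, holds for $\limsup_r\Delta(\bar w_r/\Lambda)$.*

Dividing by $\Lambda$ does not change the classifier. As $K\to\infty$, we have $\Lambda\to\infty$ and $L/\Lambda\to1$, so the bound tends to $2\Delta_*+\|v_*\|/\sqrt R$. The leading constant cannot be improved, even with the best rescaling.

**Theorem 5.** *For every $\varepsilon>0$ there is an instance with $M=2$ and $\Delta_*>0$ such that, for all sufficiently large $\eta K$, the iterates converge to a point $w$ with*
$$\Delta(tw)\ge(2-\varepsilon)\Delta_*\qquad\text{for all }t\ge0.$$

### 5.2 Proof Sketch

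For Theorem 4, apply Lemma 2 with $c_m$ equal to $L$ times the projection of $v_*$ onto $C_m$. The deviations $c_m-\bar c$ have root-mean-square size $L\Delta_*$, and the deviations of the local models are within about $L\Delta_*$ of them. The local models nearly lie in $LC_m$, so the triangle inequality gives the factor $2$.

For Theorem 5, each client has $n$ nearly parallel points with rapidly decreasing norms, so local training satisfies their constraints one after another. At a fixed point, each constraint contributes an equal part of the total displacement $P$. The constraints therefore lie at distances about $P/n,2P/n,\dots,P$ from the global model. An optimal compromise keeps the same mean distance but makes all these distances equal, which nearly halves the largest one.

## 6 Discussion

**Local Steps and Large Stepsizes.** Crawshaw et al. (2025b) point out that their accelerated rate depends on $\eta$ and $K$ essentially through $\eta K$, so it does not distinguish local steps from one large step. Unanimity does distinguish them. With $K=1$, Local GD is a pooled method and fails for every stepsize, while enough local steps succeed. Local steps make the output depend on which client holds which example, and Proposition 1 shows that this dependence is necessary.

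**Limitations and Future Work.** We assume exact gradients, full participation and locally separable data. The last-iterate guarantees are asymptotic in the number of rounds, and the finite-round guarantees concern the averaged iterate. The constants in Corollary 1 and Theorem 2 are far apart, and the bound in Theorem 4 approaches its limit only logarithmically in $K$. The exact worst-case distance ratio for a fixed $n$ remains open.

## A Proofs for Section 4

### A.1 Proofs of Lemmas 1–3

We use the standard inequality for a convex, $(1/\eta)$-smooth function:
$$f(u)\ge f(v)+\langle\nabla f(v),u-v\rangle+\tfrac\eta2\|\nabla f(u)-\nabla f(v)\|^2.\tag{3}$$
Adding (3) to its copy with $u$ and $v$ exchanged shows that $G=I-\eta\nabla f$ satisfies
$$\|Gu-Gv\|^2\le\|u-v\|^2-\|(Gu-u)-(Gv-v)\|^2.\tag{4}$$

**Proof of Lemma 1.** Let $w_k$ be the iterates and $h_k=\nabla f(w_k)$. By (4), the step lengths $\eta\|h_k\|$ are nonincreasing. By (3),
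$$f(w_k)-f(w_{k+1})\ge\tfrac\eta2\big(\|h_k\|^2+\|h_{k+1}\|^2\big).$$
Summing from $k$ to $K-1$ gives
$$f(w_k)\ge f(w_K)+\tfrac\eta2\|h_k\|^2+\eta\big(K-k-\tfrac12\big)\|h_K\|^2 .$$
By convexity,
$$\begin{aligned}\|w_{k+1}-c\|^2&\le\|w_k-c\|^2-2\eta\big(f(w_k)-f(c)\big)+\eta^2\|h_k\|^2\\&\le\|w_k-c\|^2-2\eta\big(f(w_K)-f(c)\big)-\eta^2(2K-2k-1)\|h_K\|^2.\end{aligned}$$
Sum over $k<K$ and use $\sum_{k<K}(2K-2k-1)=K^2$. ∎

**Proof of Lemma 2.** Apply Lemma 1 to client $m$ with comparator $c_m$ and average over $m$. Then substitute the identities
$$\frac1M\sum_m\|\bar w_r-c_m\|^2=\|\bar w_r-\bar c\|^2+V,$$
$$\frac1M\sum_m\|y_r^m-c_m\|^2=\|\bar w_{r+1}-\bar c\|^2+\frac1M\sum_m\|y_r^m-\bar w_{r+1}-(c_m-\bar c)\|^2.\qquad∎$$

**Proof of Lemma 3.** Let $\Phi$ be the round map. Apply (4) at each local step, Cauchy–Schwarz over the $K$ steps, and Jensen's inequality over clients. This gives
$$\|\Phi u-\Phi v\|^2\le\|u-v\|^2-\tfrac1K\|(\Phi u-u)-(\Phi v-v)\|^2.\tag{5}$$

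*Decomposing the data.* Call a vector admissible if it has nonnegative inner product with every data point. Let $J$ be the set of data points orthogonal to all admissible vectors. By summing admissible vectors and rescaling, we obtain $v$ with $\langle v,x\rangle=0$ for $x\in J$ and $\langle v,x\rangle\ge1$ for all other data points.

Every nonzero $u\in\operatorname{span}J$ has negative inner product with some point of $J$. Otherwise $u+\lambda v$ would be admissible for large $\lambda$ without being orthogonal to $J$.

*An approximate fixed point.* Obtain $F_m^\circ$ from $F_m$ by deleting the terms outside $J$, and let $\Phi^\circ$ be the corresponding round map. By the previous paragraph, $F^\circ=\frac1M\sum_mF_m^\circ$ is coercive on $\operatorname{span}J$. A local run moves a distance at most $T$, and $F_m^\circ$ is $1$-Lipschitz. So Lemma 1 with $c=0$ gives
$$\|\Phi^\circ w\|^2\le\|w\|^2-2T\big(F^\circ(w)-T-\log2\big).$$
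Together with $\|\Phi^\circ w-w\|\le T$, this shows that $\Phi^\circ$ maps a large ball of $\operatorname{span}J$ into itself. By Brouwer's theorem it has a fixed point $p$.

Each $p+\lambda v$ is also fixed by $\Phi^\circ$, with local trajectories translated by $\lambda v$. For $\lambda\ge0$, we have $\|\nabla F_m-\nabla F_m^\circ\|\le e^{\|p\|+T-\lambda}$ along these trajectories. Since GD steps are nonexpansive,
$$\|\Phi(p+\lambda v)-(p+\lambda v)\|\le Ae^{-\lambda},\qquad A=Te^{\|p\|+T}.$$

*The rates.* Fix $r\ge1$, and let $p_0=p+(\log r)v$ and $p_s=\Phi^sp_0$. Then $\|p_{s+1}-p_s\|\le A/r$ for all $s$. Hence
$$\|\bar w_r\|\le\|\bar w_r-p_r\|+\|p_r\|\le2\|p_0\|+A=O(\log r).$$
Summing (5) gives
$$\sum_{s<r}\|(\bar w_{s+1}-\bar w_s)-(p_{s+1}-p_s)\|^2\le K\|p_0\|^2.$$
The lengths $\|\bar w_{s+1}-\bar w_s\|$ are nonincreasing, so $\|\bar w_{r+1}-\bar w_r\|\le A/r+\|p_0\|\sqrt{K/r}$.

*Convergence.* If a strictly positive combination of the data vanishes, then $J$ contains all the data, so $\Phi p=p$. The iterates are then bounded and their increments vanish, so some cluster point is fixed by $\Phi$. The distance to that point is nonincreasing, and hence tends to zero. ∎

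### A.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Take $c_m=Lu_m/\gamma$. Then $F_m(c_m)\le e^{-L}=1/\tau$ and $V+\|\bar c\|^2=L^2/\gamma^2$.

Let $\mathbb E$ denote the average over all clients and rounds $r<R$, and abbreviate $y=y^m_r$. The average of $Z_r$ is at most $\|\bar c\|^2/R$, so Lemma 2 gives
$$\mathbb E\|y-\bar w_{r+1}-(c_m-\bar c)\|^2+2T\,\mathbb EF_m(y)+T^2\,\mathbb E\|\nabla F_m(y)\|^2\le\frac{B^2}{\gamma^2}.\tag{6}$$
For every $w$,
$$\ell(\mu_m(w))\le nF_m(w),\qquad \frac\gamma n\,g(\mu_m(w))\le\langle-\nabla F_m(w),u_m\rangle\le\|\nabla F_m(w)\|.\tag{7}$$
Combining (6) and (7),
$$\mathbb E\,\ell(\mu_m(y))\le\frac{nB^2}{2\tau},\qquad \big(\mathbb E\,g(\mu_m(y))^2\big)^{1/2}\le\frac{nB}\tau.\tag{8}$$
For $x\in U$ we have $\langle y,x\rangle\ge\mu_m(y)$. By (2) and Jensen's inequality,
$$\langle\hat w_R,x\rangle\ge\mathbb E\mu_m(y)\ge-\log\mathbb E\,g(\mu_m(y))-\mathbb E\,\ell(\mu_m(y))\ge\log\frac\tau{nB}-\frac{nB^2}{2\tau}.$$

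By Lemma 3, $Z_r\to0$. So (6) and (8) also hold, up to $o(1)$ as $r\to\infty$, when $\mathbb E$ averages over clients in the single round $r$. This gives the same bound for the last iterate.

In a single round, (8) also gives $g(\mu_m(y^m_r))\le nB\sqrt M/\tau+o(1)$ for each $m$. Inverting $g$ and averaging over $m$ proves the last claim. ∎

For the first round, Lemma 1 and (7) apply to each client separately and give $g(\mu_m(y_0^m))\le nB/\tau$. Thus $\bar w_1$ classifies $U$ correctly if $\tau>2nB$.

**Proof of Corollary 1.** Both $\tau/B$ and $\tau/B^2$ increase with $\tau$, so it suffices to evaluate the bounds at $\tau=100Nn\log n$. There $B\le4\log n$, and so $\tau/(nB)\ge25N$.

If $N=\sqrt M$, the second bound of Theorem 1 is at least $\log24>3$. Otherwise the first bound is at least
$$\log25+\log\log n-\log\log\log n-0.08\log\log n>3.\qquad∎$$

### A.3 Proof of Theorem 2

We use the *impulses* defined in Appendix D. They are the coefficients of the data points in a client's displacement.

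**The instance.** Let
$$\nu=\log n,\qquad\epsilon=\frac{64\log\nu}\nu,\qquad k=\min\{\lceil M\epsilon^2\rceil,\lfloor M/2\rfloor\},\qquad\delta=\sqrt{k/M}.$$
Thus $\delta^2\le\frac12$. Choose unit vectors $f_1,\dots,f_{M-k}\in\operatorname{span}(e_3,e_4)$ that sum to zero. If $M-k=1$, which forces $M=2$ and $\delta^2=\frac12$, take $f_1=0$ instead. Define
$$x=-e_2,\qquad z=e_1+e_2,\qquad v_j=f_j-\delta e_1.$$
Every client holds one copy of $x$. In addition, $k$ clients hold $n-1$ copies of $z$, and the $j$th remaining client holds $n-1$ copies of $v_j$.

All norms are at most $\sqrt2$, and all local margins are at least $1/\sqrt5$. For $\{x,z\}$, use the direction $2e_1-e_2$. For $\{x,v_j\}$, use $x\perp v_j$ and $\|v_j\|^2\ge\frac12$.

The actual instance is this one multiplied by $\sqrt5\gamma$. Its margins evolve exactly as those of the unscaled instance with stepsize $5\gamma^2\eta\le\frac54$, so we analyze the latter. Its local time is $5\tau=n\theta$, where $\theta\le5\cdot10^{-5}\nu N$.

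**The parameters.** We claim that
$$\delta\sqrt n>8,\qquad\min\{\theta,\ \log(1+14\theta)+\delta^2\theta\}<\frac{\delta\nu}{16}.\tag{9}$$

- If $k=\lceil M\epsilon^2\rceil$, then $\epsilon\le\delta\le65/N$. Hence $\delta\sqrt n\ge64\sqrt n/\nu>8$ and $\delta^2\theta\le\delta\nu/32$. Also $\log(1+14\theta)<2\log\nu\le\delta\nu/32$.
- Otherwise $M\epsilon^2>k=\lfloor M/2\rfloor\ge M/3$. Then $\delta^2\ge\frac13$ and $N\le64/\epsilon<111$. Hence $\delta\sqrt n>8$ and $\theta<0.006\,\nu<\delta\nu/16$.

**The fixed point.** Since $x+z+\sum_jv_j/((M-k)\delta)=0$, Lemma 3 shows that the iterates converge to a fixed point $w$.

The iterates stay in $\operatorname{span}(e_1,e_2)$. Indeed, from any point of this plane, all $v_j$ receive equal impulses, and $\sum_jf_j=0$. Write $w=(w_1,w_2,0,0)$.

Consider a round started at $w$. Let $\alpha$ be the impulse of $x$ averaged over all clients. Let $\beta$ be the impulse of $z$, and $\xi$ that of $v_j$, on a client holding that point. The $e_1$ and $e_2$ coordinates of the fixed-point equation give
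$$\alpha=\delta^2\beta=(1-\delta^2)\delta\xi.\tag{10}$$

Suppose, for a contradiction, that $\langle w,x\rangle\ge0$. The impulse of $x$ is at most $\theta$ on every client. On clients holding a $v_j$, it is at most $\log(1+14\theta)$ by Lemma 4(b). So (9) gives
$$\alpha\le\theta\qquad\text{and}\qquad\alpha<\delta\nu/16.\tag{11}$$

*Case 1: $\langle w,v_j\rangle=-\delta w_1\le\nu/4$.* Lemma 4(a) with $h=\nu/2$ gives $\xi\ge\min\{\nu/8,\ \theta\sqrt n/4\}$. By (10),
$$\alpha\ge\min\{\delta\nu/16,\ \theta\,\delta\sqrt n/8\}.$$

*Case 2: $-\delta w_1>\nu/4$.* Since $w_2\le0$, we have $\langle w,z\rangle<-\nu/(4\delta)$. Lemma 4(a) with $h=0$ gives $\beta\ge\min\{\nu/(8\delta),\ n\theta/4\}$. By (10),
$$\alpha\ge\min\{\delta\nu/8,\ \theta\,\delta^2n/4\}.$$

In both cases the second entry of the minimum exceeds $\theta$, because $\delta\sqrt n>8$. This contradicts (11), so $\langle w,x\rangle<0$. ∎

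### A.4 Proof of Theorem 3

**(a)** Let $H$ be the set of $(1-\varepsilon)M$ agreeing clients. Let $\mathbb E_H$ average over $m\in H$ and $r<R$. By (6) and the triangle inequality,
$$(\mathbb E\|y-\bar w_{r+1}\|^2)^{1/2}\le2B/\gamma.$$
Since $\mathbb E[y-\bar w_{r+1}]=0$ and $\|x\|\le1$, Cauchy–Schwarz gives
$$\mathbb E_H\langle y,x\rangle-\langle\hat w_R,x\rangle=\frac{\mathbb E\big[(\mathbf 1_H-(1-\varepsilon))\langle y-\bar w_{r+1},x\rangle\big]}{1-\varepsilon}\le\sqrt{\frac\varepsilon{1-\varepsilon}}\,\frac{2B}\gamma\le\frac B2 .$$
For nonnegative quantities, $\mathbb E_H\le2\mathbb E$. So (2) and (8) yield
$$\langle\hat w_R,x\rangle\ge\log\frac\tau{2nB}-\frac{nB^2}\tau-\frac B2 .$$
When $n\le\tau^{1/3}$, the right side is at least $L/6-O(\log L)$, with a universal implied constant. This is positive if $C$ is large enough. The last iterate is handled as in Theorem 1.

**(b)** Note that $\gamma<\frac18$. Let $\kappa=16\gamma^2$ and define
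$$x=-e_2,\qquad z=\tfrac12(e_1+e_2),\qquad v_\pm=\pm2\gamma e_3-\kappa e_1.$$
Then $4\gamma^2\le\|v_\pm\|^2\le\kappa/2$. Half of the agreeing clients hold $\{x,v_+\}$ and half hold $\{x,v_-\}$. The dissenters hold $\{z,z\}$. All local margins are at least $\gamma$.

Since $x+2z+(v_++v_-)/(2\kappa)=0$, the iterates converge to a fixed point $w$, and $w_3=0$ by symmetry. Let $\alpha,\beta,\xi$ be the impulses of $x,z,v_\pm$ on the clients holding them. The fixed-point equation gives
$$(1-\varepsilon)\alpha=\varepsilon\beta/2=(1-\varepsilon)\kappa\xi.$$

Suppose $\langle w,x\rangle\ge0$ along a sequence with $T\to\infty$. Lemma 4(b) gives $\alpha\le(1+o(1))L$, so $\beta$ and $\xi$ are $O(L)$.

Apply Lemma 4(a) to $v_\pm$ with $h=\log(T/L^2)$. Since $Tg(h)\sim L^2\gg\xi$, we obtain
$$-\kappa w_1\ge h-\|v_\pm\|^2\xi\ge h-\alpha/2\ge\big(\tfrac12-o(1)\big)L.$$
Next apply it to $z$ with $h=0$, using $\langle w,z\rangle\le w_1/2$ and $T\gg\beta$. This gives $\beta\ge-w_1$. Therefore
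$$\alpha\ge\frac{\varepsilon\beta}2\ge\Big(\frac\varepsilon{64\gamma^2}-o(1)\Big)L,$$
which contradicts $\alpha\le(1+o(1))L$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 4

Let $\hat y^m=\frac1R\sum_{r<R}y^m_r$. Since $\ell\circ\mu_m$ is convex, (8) gives
$$\ell(\mu_m(\hat y^m))\le q:=\frac{nMB^2}{2\tau}<\frac12.$$
Hence $e^{-\mu_m(\hat y^m)}\le e^q-1<2q$, that is,
$$\mu_m(\hat y^m)>\Lambda.\tag{12}$$

Let $p_m$ be the projection of $v_*$ onto $C_m$. Optimality of $v_*$ gives $v_*=\frac1M\sum_mp_m$. Apply Lemma 2 with $c_m=Lp_m$, for which $\bar c=Lv_*$, $V=L^2\Delta_*^2$ and $F_m(c_m)\le1/\tau$. Averaging over rounds and using Jensen's inequality,
$$\frac1M\sum_m\|\hat y^m-\hat w_R-(c_m-\bar c)\|^2\le L^2\Delta_*^2+\frac{L^2\|v_*\|^2}R+\frac2{\gamma^2}.$$
By the triangle inequality,
$$\Big(\frac1M\sum_m\|\hat y^m-\hat w_R\|^2\Big)^{1/2}\le2L\Delta_*+\frac{L\|v_*\|}{\sqrt R}+\frac{\sqrt2}\gamma.\tag{13}$$
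By (12), $\hat y^m/\Lambda\in C_m$. Dividing (13) by $\Lambda$ proves the first claim.

For the last iterate, use a single round and $Z_r\to0$. Then (12) holds for $y_r^m$ for all large $r$. Also, (13) holds for $y^m_r-\bar w_{r+1}$, with $o(1)$ in place of the term containing $R$. ∎

### B.2 Proof of Theorem 5

**The instance.** Fix $n\ge3$ and a small $\rho\in(0,\frac12]$. In $\mathbb R^{n+1}$ with basis $e_0,\dots,e_n$, let $b_i=e_i-\frac1n\sum_{j=1}^ne_j$. The two clients, labeled $+$ and $-$, hold
$$x_i^\pm=s_i(\pm e_0+\rho b_i),\qquad s_i=\rho^i,\qquad i=1,\dots,n.$$
We may take $\gamma=s_n$. Put $S=1/s_n$.

Since $\sum_i(x_i^++x_i^-)/s_i=0$, we have $\Delta_*>0$, and the iterates converge to a fixed point $w$. By reflection symmetry, $w\perp e_0$.

Let $\bar p=\frac1n\sum_i1/s_i$, and choose $v\perp e_0$ with $\rho\langle v,b_i\rangle=1/s_i-\bar p$ for all $i$. Then $v\pm\bar pe_0\in C_\pm$, so
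$$\Delta_*\le\bar p\le(1+2\rho)S/n.\tag{14}$$

**One round at the fixed point.** Follow client $+$ from $w$. Let $\lambda_i(k)$ be $s_i$ times the impulse of $x_i^+$ over the first $k$ steps. Put $P(k)=\sum_i\lambda_i(k)$ and $P=P(K)$. The displacement after $k$ steps is
$$P(k)e_0+\rho\sum_i\lambda_i(k)b_i.$$
Client $-$ follows the mirror image. The fixed-point equation therefore forces $\lambda_i(K)=P/n$ for every $i$.

Let $o_i=\rho\langle w,b_i\rangle$, so that $\sum_io_i=0$. The margin $a_i(k)$ of $x_i^+$ satisfies
$$a_i(k)/s_i=o_i+P(k)+\rho^2\big(\lambda_i(k)-P(k)/n\big).\tag{15}$$
The single-round forms of (12) and (13) give
$$a_i(K)\ge\Lambda=(1-o(1))L,\qquad P\le(2+o(1))SL.$$
Here and below, $o(1)$ refers to $T\to\infty$ with $n$ and $\rho$ fixed.

Let $\mathcal E$ denote a nonnegative error of size at most $A_n(\rho+o(1))SL$, where $A_n$ depends only on $n$ and may change from line to line. For example, $\rho P\le\mathcal E$.

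**Step 1: the displacement is large.** For $i<n$, let $k_i$ be the first step at which $a_i\ge0$. Before that step, $\lambda_i$ grows by at least $\eta s_i/(2n)$ per step, while each $\lambda_j$ with $j>i$ grows by at most $\rho\eta s_i/n$. Therefore
$$\lambda_j(k_i)\le2\rho P/n\qquad(j>i).\tag{16}$$
It follows that $P(k_i)\le iP/n+\mathcal E$. By (15), $o_i\ge-iP/n-\mathcal E$ for $i<n$.

Equation (15) at step $K$ gives $o_n\ge SL-P-\mathcal E$. Summing these inequalities and using $\sum_io_i=0$,
$$P\ge\frac{2SL}{n+1}-\mathcal E.\tag{17}$$
From now on, take $\rho$ small enough in terms of $n$, and $T$ large.

**Step 2: two constraints are far from $w$.** Points of the same client have positive inner products. So all margins increase during the run, and Lemma 4(b) applies starting from any step.

Let $k_*=\max_{i<n}k_i$, attained at $i_*$. For $i<n$, Lemma 4(b) gives
$$\lambda_i(K)-\lambda_i(k_*)\le\log(1+14T)/s_i\le\mathcal E.$$
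Hence $P(k_*)\ge\frac{n-1}nP-\mathcal E$, which is positive by (17). In particular $k_*\ge1$. One step changes $P(k)$ by at most $4$, and $a_{i_*}(k_*-1)<0$. So (15) gives
$$-o_{i_*}\ge\frac{n-1}nP-\mathcal E.\tag{18}$$

By (16), $Q:=\lambda_n(K)-\lambda_n(k_*)\ge(1-2\rho)P/n$, so $Q/S\to\infty$. Lemma 4(b) gives
$$Q/S\le\log\big(1+14Te^{-a_n(k_*)}\big),$$
and therefore $a_n(k_*)\le\log(28T)-Q/S$. Substituting into (15) and using the lower bound on $P(k_*)$,
$$o_n\le SL-P+\mathcal E.\tag{19}$$

**Step 3: no rescaling helps.** For $t\ge0$, the $i$th constraint of each client gives
$$\sqrt{1+\rho^2}\,\Delta(tw/L)\ge\frac1{s_i}-\frac{t\,o_i}L.$$
For $t\ge1$, take $i=i_*$ and use (18). For $t\le1$, take $i=n$; by (19), the right side is then at least $\min\{S,(P-\mathcal E)/L\}$. In both cases, (14) and (17) yield
$$\frac{\Delta(tw/L)}{\Delta_*}\ge\frac{2(n-1)}{n+1}-A_n(\rho+o(1)),$$
uniformly in $t$. Choose $n$ large, then $\rho$ small, then $T$ large. ∎

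## C Proof of Proposition 1

**(a)** Let $a,b,c$ be unit vectors in the plane with $a+b+c=0$, and let the pooled data contain two copies of each. The output has nonpositive inner product with one of them, say $a$. Split the data as $\{a,b,b\}$ and $\{a,c,c\}$. Both clients hold $a$, and both have margin $\frac12$.

**(b)** Let $n=M-1$. Give each of the first $M-1$ clients one copy of $e_1$ and $n-1$ copies of $e_2$. Give the last client $n$ copies of $-e_1$. Reflecting $e_1$ to $-e_1$ leaves the pooled data unchanged, so we may choose the orientation in which $\langle w,e_1\rangle\le0$. Then $\Delta(tw)\ge\sqrt{(M-1)/M}$ for all $t\ge0$, whereas $0<\Delta_*\le\Delta(e_1+e_2)=2/\sqrt M$. ∎

## D Technical Lemmas

Consider a local run $w_0,\dots,w_K$ with stepsize $\eta$ and $T=\eta K$. If a vector $v$ makes up a fraction $\pi$ of the client's dataset, its **impulse** is
$$\alpha_v=\eta\pi\sum_{k<K}g(\langle w_k,v\rangle)\in[0,\pi T].$$
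Then $w_K-w_0=\sum_v\alpha_vv$, where the sum is over the client's distinct data vectors.

**Lemma 4.** *Let $a=\langle w_0,v\rangle$.*

*(a) If $v$ has nonpositive inner product with all other data vectors of the client, then for every $h\in\mathbb R$,*
$$\alpha_v\ge\min\big\{(h-a)/\|v\|^2,\ \pi Tg(h)\big\}.$$

*(b) If $v$ has nonnegative inner product with all other data vectors of the client, and $\eta\|v\|^2\le4$, then*
$$\|v\|^2\alpha_v\le\log\big(1+14\pi T\|v\|^2e^{-a}\big).$$

**Proof.** (a) Throughout the run, $\langle w_k,v\rangle\le a+\|v\|^2\alpha_v$. If $\alpha_v<(h-a)/\|v\|^2$, all these margins are below $h$. Since $g$ is decreasing, $\alpha_v\ge\pi Tg(h)$.

(b) Let $b_k$ be $\|v\|^2$ times the impulse over the first $k$ steps. Then $\langle w_k,v\rangle\ge a+b_k$, so
$$0\le b_{k+1}-b_k\le\min\{4,\ \eta\pi\|v\|^2e^{-a-b_k}\}.$$
Since $e^u\le1+14u$ on $[0,4]$, we get $e^{b_{k+1}}\le e^{b_k}+14\eta\pi\|v\|^2e^{-a}$. Sum over $k<K$ and use $b_0=0$. ∎
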